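\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\ARE}{ARE}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\ig}{\mathrm{ig}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\safe}{\ARE^{\mathrm{safe}}_L}
\newcommand{\dd}{\,\mathrm d}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Informative Missing Labels from Fallible Experts:\\ A Safe Gain Exists Exactly When\\ Boundaries Times Experts Is at Least Three}
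\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study semi-supervised classification when labels are withheld by experts who are uncertain about the class. A partially classified sample is known to be capable of outperforming a completely classified one if the experts compute their uncertainty from the true Bayes' rule. We remove this premise. A classifier is called safe if, to first order, it is never worse than the rule that ignores the missingness mechanism. Suppose that Bayes' rule has $K$ decision boundaries and that $L$ experts misplace them by independent symmetric errors, whose distributions are unknown and may all differ. We prove that a safe classifier can gain from the missing-label pattern if and only if $KL\ge3$. In that case an explicit safe rule beats the completely classified sample whenever missingness is sufficiently concentrated near the boundaries. Thus a common-shape Weibull mixture needs three experts and a two-boundary Weibull mixture needs two. For safety against every missing-at-random mechanism, the condition becomes $K\ge3$. The largest asymptotic relative efficiency compatible with safety is finite for each $L$. It grows doubly exponentially in $L$, and we determine the leading constant of its logarithm.
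\end{abstract}

\section{Introduction}

This paper concerns classification from a sample in which the difficult cases tend to be left unlabelled. \citet{ahfock2020} discovered that a classifier which models this tendency can have a smaller expected error rate than one trained on all the labels. \citet{wu2026} developed the theory for two-component Weibull mixtures. They showed that a nonconstant Bayes' rule has one decision boundary under a common shape and two under unequal shapes, and that the first-order error rate depends only on the estimation of these boundaries. Their simulations give relative efficiencies above six. Related results are available for exponential mixtures \citep{zhou2026} and for several classes \citep{setoudeh2026}.

These gains arise because the missingness probability is a function of the true log-posterior odds. In effect, the expert is assumed to know Bayes' rule. An actual expert has learned an approximation to it, as did the committee in the hard-drive study of \citet{wu2026}. The full likelihood then passes the expert's error on to the classifier. \citet{wu2025} list robustness to misspecification as an open problem. \citet{wang2026} derive the sandwich covariance about a pseudo-true parameter, and \citet{zhou2026} note that their simulations under other links give no general guarantee. We ask whether the gain can be kept by a classifier that runs no risk of loss when the experts are wrong.

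Two classical lines of work bear on this question. First, an unbiased estimate can be safely shrunk towards a possibly biased one in dimension at least three \citep{stein1956,james1961,green1991,hansen2016,cheng2019}, while for a scalar there is only a trade-off \citep{bickel1984,armstrong2023}. Second, two samples with a common mean can be combined using estimated weights \citep{graybill1959}. \citet{browncohen1974} showed that a second normal sample of size three suffices for an improvement, and \citet{cohen1976} considered other location families. In those problems the observations of the second sample share one distribution. Here each expert contributes a single vector of boundaries with its own unknown error distribution.

We obtain three results. First, we prove a James--Stein type inequality for combining one normal estimate in $\R^K$ with $L$ estimates having arbitrary independent symmetric errors. The role of the dimension is played by the product $KL$, and the constant $(KL-2)^2$ is sharp (Theorem~\ref{thm:normal}). Second, we show that a safe gain in expected error rate exists if and only if $KL\ge3$. The impossibility half covers all classifiers. Against arbitrary missing-at-random (MAR) mechanisms, the classical threshold $K\ge3$ applies instead (Theorem~\ref{thm:main}). Third, we show that safety puts a finite ceiling on the asymptotic relative efficiency (ARE). For one boundary the ceiling is $\exp\{(1+o(1))2^{L-2}\}$ as $L\to\infty$ (Theorem~\ref{thm:are}).

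\section{A two-component mixture labelled by a panel of experts}

\subsection{Model and Bayes' rule}

The feature is $Y>0$ and the class is $Z\in\{1,2\}$. The prior probabilities $\pi_i$ and class densities $f_i$ depend on a parameter $\theta$ in an open connected set $\Theta^+\subset\R^p$. Write
\[
p_Y=\pi_1f_1+\pi_2f_2,\qquad \tau_i=\frac{\pi_if_i}{p_Y},\qquad
\delta=\log\frac{\pi_1f_1}{\pi_2f_2},\qquad g=\frac{\partial\delta}{\partial\theta},
\]
and let $\J_\CC$ be the Fisher information in one completely classified observation. The Euclidean norm is $|\cdot|$.

\begin{assumption}[Class model]\label{ass:class}
The functions $\log(\pi_if_i)$ are real analytic in $(y,\theta)$, the law of $(Y,Z)$ identifies $\theta$, and $\J_\CC>0$. On each compact subset of $\Theta^+$, these functions and their first three $\theta$-derivatives are bounded by some $F(y)$ with $\int F^k\sup_\theta p_Y\dd y<\infty$ for all $k\ge0$. For every $\theta$, the function $\delta(\cdot\,;\theta)$ has exactly $K\ge1$ roots $b_1<\dots<b_K$. They are simple, and $g(b_1),\dots,g(b_K)$ are linearly independent.
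\end{assumption}

The vector of decision boundaries $b(\theta)$ is then smooth. Its derivative $\dot b$ has rows $-g(b_j)^\top/\delta_y(b_j)$ and rank $K$. Put
\[
W=\diag(w_1,\dots,w_K),\qquad w_j=\tfrac14p_Y(b_j)|\delta_y(b_j)|.
\]
The excess error of a rule over the Bayes error is the integral of $|\pi_1f_1-\pi_2f_2|$ over the set where the two rules disagree. The function $\pi_1f_1-\pi_2f_2=p_Y\tanh(\delta/2)$ has slope $\pm2w_j$ at $b_j$. Moving the boundaries to $\widetilde b$ therefore gives excess error
\begin{equation}\label{eq:quad}
|W^{1/2}(\widetilde b-b)|^2+O(|\widetilde b-b|^3),
\end{equation}
uniformly on compact sets. This is the decision-boundary expansion of \citet{wu2026}.

\subsection{Label-missingness mechanisms}

A sample of $n$ independent observations is divided in advance into $L$ groups, whose sizes differ by at most one. Expert $l$ examines group $l$. The indicator $M$ of a missing label satisfies
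\[
\Pr(M=1\mid Y=y,Z)=q_l(y),
\]
and the true class is recorded when $M=0$. The working family of mechanisms is that of \citet{wu2026}, evaluated at the expert's own parameter value $\theta'$:
\begin{equation}\label{eq:mech}
\logit q(y)=\xi_0+\xi_1\delta(y;\theta')^2,\qquad \xi_1<0.
\end{equation}
The mechanism need not identify $(\theta',\xi)$, so we reparametrise it.

\begin{assumption}[Expert model]\label{ass:expert}
There is a smooth submersion $\psi(\theta',\xi)$ onto an open set $\Psi^+$ such that the right side of \eqref{eq:mech} equals $\eta(y;\psi)$. Distinct $\psi$ give distinct functions $\eta$, and the components of $\partial\eta/\partial\psi$ are linearly independent functions of $y$.
\end{assumption}

We write $q(y;\psi)$ for this mechanism and $\beta(\psi)=b(\theta')$ for the expert's boundaries. They are the $K$ points at which $q(\cdot\,;\psi)$ is largest.

\begin{proposition}[Weibull models]\label{prop:models}
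Assumptions~\ref{ass:class} and~\ref{ass:expert} hold in the following cases.
\begin{enumerate}[label=(\alph*)]
\item Two Weibull components with a common shape, ordered scales and a nonconstant Bayes' rule. Here $K=1$.
\item Two Weibull components with shapes $k_1<k_2$ and two simple boundaries. Here $K=2$.
\item A Weibull and a lognormal component, near the equal mixture of the standard exponential law and the law of $e^T$, $T\sim N(-1,1)$. Here $K=3$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:models} contains the proof.

Fix compact sets $\Theta\subset\Theta^+$ and $\Psi\subset\Psi^+$ over which likelihoods are maximised. The true values lie in compact subsets $\Theta_0$ and $\Psi_0$ of their interiors. All mechanisms are assumed to have expected missing fraction at most a fixed $\bar\gamma<1$, including those indexed by $\Psi_0$.

\subsection{Safe classifiers}\label{sec:safe}

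A \emph{scenario} consists of a sequence $\theta_n\in\Theta_0$ and, for each $n$, a random panel of measurable mechanisms $(q_{1n},\dots,q_{Ln})$. The panel is drawn first and the sample is drawn given the panel. For a sequence of classifiers, let $\Rn$ be $n$ times the excess error, averaged over both draws.

A scenario is \emph{fair} if $q_{ln}=q(\cdot\,;\psi_{ln})$ for independent $\psi_{1n},\dots,\psi_{Ln}\in\Psi_0$, and the scaled boundary errors
\begin{equation}\label{eq:e}
e_{ln}=\sqrt n\,W(\theta_n)^{1/2}\{\beta(\psi_{ln})-b(\theta_n)\}
\end{equation}
are asymptotically symmetric. By this we mean that
\[
\E H(e_{ln},\psi_{ln})-\E H(-e_{ln},\psi_{ln})\to0
\]
for every continuous $H$ with compact support. The errors may have any size, and their laws may differ between experts. For example, each expert may have a fixed $\xi$ and estimate $\theta$ from a private sample of size $m_l\to\infty$, by any method with a centred nondegenerate normal limit. The scenario is then fair, whatever the ratios $m_l/n$.

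The reference classifier is the plug-in rule at the maximiser $\widehat\theta$ of the log likelihood that ignores the mechanisms,
\[
\ell_\ig(\theta)=\sum_{j=1}^n\bigl[(1-M_j)\log\{\pi_{Z_j}f_{Z_j}(Y_j)\}+M_j\log p_Y(Y_j)\bigr].
\]
With $\bar q=L^{-1}\sum_lq_l$, define
\begin{equation}\label{eq:V}
\J_\ig=\J_\CC-\E(\bar q\,\tau_1\tau_2\,gg^\top),\qquad
V=W^{1/2}\dot b\,\J_\ig^{-1}\dot b^\top W^{1/2},\qquad C_\ig=\tr V.
\end{equation}
Define $V_\CC$ and $C_\CC$ in the same way from $\J_\CC$. The numbers $C_\ig$ and $C_\CC$ are the excess-error coefficients of \citet{wu2026}. A sequence of classifiers is \emph{safe} for a class of scenarios if, in each of them,
\[
\limsup_{n\to\infty}\,\{\Rn-\E C_\ig(\theta_n,\bar q_n)\}\le0.
\]
Since scenarios vary with $n$, this is a uniform requirement.

The shared-parameter model of \citet{wu2026} is the \emph{ideal} panel, for which $\psi_{ln}=\psi(\theta_n,\xi)$ for all $l$. Call $(\theta,\xi)$ interior if $\theta$ and $\psi(\theta,\xi)$ are interior to $\Theta_0$ and $\Psi_0$. At such a point, the coefficient of a sequence of classifiers is
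\[
C(\theta,\xi)=\sup_{h\in\R^p}\limsup_{n\to\infty}\Rn,
\qquad\text{under the ideal panel with }\theta_n=\theta+h/\sqrt n.
\]
The supremum excludes gains obtained by guessing $\theta$.

\section{Information in the experts' boundaries}

\subsection{A corrected sample rule}

Let $\widehat\psi_l$ maximise the Bernoulli likelihood of the missing-label indicators in group $l$. Put $\widehat W=W(\widehat\theta)$. Obtain $\widehat V$ from \eqref{eq:V} at $\widehat\theta$, replacing the expectation by the sample mean of $M\tau_1\tau_2gg^\top$. The discrepancies between the experts and the reference classifier are
\[
d_l=\sqrt n\,\widehat W^{1/2}\{\beta(\widehat\psi_l)-b(\widehat\theta)\},\qquad d=(d_1,\dots,d_L).
\]
A correction $\Delta(d;V)\in\R^K$ defines the classifier with boundaries
\begin{equation}\label{eq:rule}
\widehat b=b(\widehat\theta)+n^{-1/2}\widehat W^{-1/2}\Delta(d;\widehat V).
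\end{equation}
Let $\mathcal V$ be a compact set of positive-definite matrices whose interior contains every possible $V$. Such a set exists and can be chosen from $\Theta_0$ and $\bar\gamma$ alone; see Appendix~\ref{app:limit}. No correction is made unless $\widehat V\in\mathcal V$.

\begin{lemma}[Limit of the corrected rule]\label{lem:limit}
Let $\theta_n\to\theta$, and let nonrandom mechanisms $q_{ln}$ converge to $q_l$ weak$^*$ in $L^\infty$.
\begin{enumerate}[label=(\alph*)]
\item The vector $U_n=\sqrt n\,W(\theta_n)^{1/2}\{b(\widehat\theta)-b(\theta_n)\}$ has bounded moments of all orders and converges in law to $U\sim N(0,V)$. Also $\widehat V\to V$ in probability. For uniformly bounded random corrections $\Delta_n$,
\[
\Rn=\E|U_n+\Delta_n|^2+o(1).
\]
\item If $q_l=q(\cdot\,;\psi_l)$ with $\psi_l\in\Psi_0$ for all $l$, then
\[
d_l=\{I+o_p(1)\}(e^*_{ln}+\zeta_{ln}-U_n).
\]
Here $e^*_{ln}$ is nonrandom and equals \eqref{eq:e} when $q_{ln}=q(\cdot\,;\psi_{ln})$. The vectors $U_n,\zeta_{1n},\dots,\zeta_{Ln}$ converge jointly to independent centred nondegenerate normal vectors $U,\zeta_1,\dots,\zeta_L$.
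\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app:limit}. Taking $\Delta_n=0$ shows that the reference classifier has $\Rn=C_\ig+o(1)$, uniformly over MAR mechanisms.

\subsection{Combining one normal and several symmetric estimates}

Lemma~\ref{lem:limit} leads to the problem of estimating $\mu\in\R^K$, under squared error, from
\begin{equation}\label{eq:normal}
X_0=\mu+U,\qquad X_l=\mu+x_l\quad(l=1,\dots,L),
\end{equation}
where $U\sim N(0,V)$ is independent of $x=(x_1,\dots,x_L)$. Now $d_l=X_l-X_0$. Given $x$, the gain of $X_0+\Delta(d)$ over $X_0$ is
\[
G_\Delta(x)=\tr V-\E|U+\Delta(x_1-U,\dots,x_L-U)|^2.
\]
Let $v_{\min}$ and $v_{\max}$ be the extreme eigenvalues of $V$, and let $\bar d=L^{-1}\sum_ld_l$. For $KL\ge3$ define
\begin{equation}\label{eq:Delta0}
\Delta_0(d;V)=\frac{(KL-2)\,v_{\min}V^{-1}\bar d}{K(L-1)+4+L^{-1}\sum_ld_l^\top V^{-1}d_l}
\end{equation}
and
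\[
G_*(x)=\frac{v_{\min}(KL-2)^2}{L(KL+4+N)},\qquad N=\frac1L\sum_lx_l^\top V^{-1}x_l.
\]

\begin{theorem}[Stein effect in dimension $KL$]\label{thm:normal}
In parts (b) and (c), let $x_l=e_l+\zeta_l$, where the $\zeta_l$ are independent centred nondegenerate normal vectors with fixed laws, independent of $e$.
\begin{enumerate}[label=(\alph*)]
\item If $KL\ge3$, then for every $x$,
\begin{equation}\label{eq:gain}
2^{-L}\sum_{s\in\{\pm1\}^L}G_{\Delta_0}(s_1x_1,\dots,s_Lx_L)\ge G_*(x),
\qquad G_{\Delta_0}(x)\le14\,G_*(x).
\end{equation}
Hence $X_0+\Delta_0$ has risk at most $\tr V-\E G_*(x)<\tr V$ whenever the $x_l$ are independent and symmetric.
\item Let $\mathcal E\subset\R^{KL}$ be a subspace of dimension at most two that contains every vector $(v,\dots,v)$, $v\in\R^K$. Suppose that a possibly randomised estimator has risk at most $\tr V$ for all $\mu$ and all centred spherical normal laws of $e$ on $\mathcal E$. Then the supremum over $\mu$ of its risk at $e=0$ is at least $\tr V$.
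\item Let $V=vI$ and $KL\ge3$. Suppose that, for constants $a',c'>0$, an estimator has risk at most $\tr V-(vc'/L)\E(a'+N)^{-1}$ for all $\mu$ and all independent symmetric $e_l$. Then $c'\le(KL-2)^2$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:normal} for the proof.

\begin{remark}[Why the product appears]
The noise $U$ moves all the discrepancies together, so it acts in only $K$ directions. The associated energy of a function $u$ on $\R^{KL}$ is $\int|\sum_l\nabla_lu|^2$. If $u$ is even in each block separately, the cross terms vanish and this equals $\int|\nabla u|^2$. The latter controls $u$ through Hardy's inequality exactly when $KL\ge3$.
\end{remark}

\section{Expected error rate and asymptotic relative efficiency of safe classifiers}

\subsection{Existence of a safe gain}

\begin{theorem}[Boundaries times experts]\label{thm:main}
Let Assumptions~\ref{ass:class} and~\ref{ass:expert} hold.
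\begin{enumerate}[label=(\alph*)]
\item If $KL\ge3$, the classifier \eqref{eq:rule} with correction $\Delta_0$ is safe for fair scenarios. Consider a fair scenario in which $\theta_n$ converges, each $\psi_{ln}$ converges in probability to a constant, and each $e_{ln}$ converges in law to a vector $e_l\in\R^K$. Then
\begin{equation}\label{eq:strict}
\lim_{n\to\infty}\Rn\le C_\ig-\E G_*(e+\zeta)<C_\ig.
\end{equation}
\item If $KL\le2$, every sequence of classifiers that is safe for fair scenarios satisfies
\[
C(\theta,\xi)\ge C_\ig>C_\CC
\]
at every interior point. This remains true if safety is required only when the errors $e_{ln}$ have a common normal limit law.
\item For any $L$, a sequence of classifiers can be safe for all scenarios and have $C(\theta,\xi)<C_\ig$ at some interior point if and only if $K\ge3$. When $K\ge3$, one such sequence satisfies, at every interior point,
\begin{equation}\label{eq:all}
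C(\theta,\xi)\le C_\ig-\E\frac{v_{\min}(K-2)^2}{K+4+\bar\zeta^\top V^{-1}\bar\zeta},
\qquad \bar\zeta=\frac1L\sum_l\zeta_l.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The classifiers in the impossibility statements need not be plug-in rules. The gain in \eqref{eq:strict} is not confined to the ideal panel. It is positive even when every expert locates the boundaries less accurately than the reference classifier does.

\begin{remark}[Unbiasedness is not enough]
Symmetry cannot be replaced by unbiasedness of the experts' parameter values. Any error of order $n^{-1/2}$ can be given mean zero by replacing it, with probability $n^{-1/4}$, by an opposite error of order $n^{-1/4}$. Excess error is nonnegative, so safety for independent unbiased experts implies safety for every fixed local error. The proof of part (c) then excludes a gain when $K\le2$, for every $L$.
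\end{remark}

\subsection{Asymptotic relative efficiency}

Define
\[
\safe(\theta,\xi)=\sup\frac{C_\CC(\theta)}{C(\theta,\xi)},
\]
where the supremum is over sequences of classifiers that are safe for fair scenarios. We examine it as missingness concentrates at the boundaries, that is, as $\xi_1\to-\infty$ with $\theta$ and $\xi_0$ fixed. The sets $\Psi_0$ and $\Psi$ are enlarged so that $(\theta,\xi)$ stays interior. The bound $\bar\gamma$ stays fixed, which is possible because $\logit q\le\xi_0$.

\begin{lemma}[Concentrated missingness]\label{lem:steep}
For the ideal panel, as $\xi_1\to-\infty$, we have $V\to V_\CC$ and $\E|\zeta_l|^2=O(|\xi_1|^{-1/2})$.
\end{lemma}

A classifier that trusts the experts completely therefore has unbounded ARE in this limit. The next theorem shows how much of it is compatible with safety.

\begin{theorem}[Efficiency compatible with safety]\label{thm:are}
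Let Assumptions~\ref{ass:class} and~\ref{ass:expert} hold. Let $A_L^-$ and $A_L^+$ be the lower and upper limits of $\safe$ as $\xi_1\to-\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $KL\le2$, then $\safe=C_\CC/C_\ig<1$ at every interior point.
\item If $KL\ge3$, then $1<A_L^-\le A_L^+<\infty$. Moreover, fix any symmetric laws for the $e_l$, and let $\psi_{ln}\to\psi(\theta,\xi)$ in Theorem~\ref{thm:main}(a). Then $\lim\Rn<C_\CC$ for all sufficiently negative $\xi_1$.
\item Let $r\in[1,K]$ be the trace of $V_\CC$ divided by its largest eigenvalue. Then
\[
\log A_L^\pm=\{1+o(1)\}\,r\,2^{L-2}\qquad(L\to\infty).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:are} proves the lemma and the theorem.

\begin{corollary}[Common shape]
For a common-shape Weibull mixture, three experts are necessary and sufficient for a gain that is safe for fair scenarios. Let $\widehat b_0=b(\widehat\theta)$ have estimated standard error $\widehat s=\{\widehat V/(n\widehat W)\}^{1/2}$, and let $\widehat b_l=\beta(\widehat\psi_l)$. For $L\ge3$, a safe boundary is
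\[
\widehat b=\widehat b_0+\frac{(L-2)\sum_l(\widehat b_l-\widehat b_0)}{L(L+3)+\sum_l(\widehat b_l-\widehat b_0)^2/\widehat s^{\,2}}.
\]
Suppose that the $e_l$ in \eqref{eq:strict} have finite variances. Then this rule attains at least a fraction $1-8/L$ of the gain of the best weighted average of $X_0$ and $L^{-1}\sum_lX_l$ in \eqref{eq:normal}, whose weight uses those variances.
\end{corollary}

\begin{proof}
Take $K=1$ in Theorem~\ref{thm:main} and \eqref{eq:Delta0}. The best weight gains $VL/(L+\E N)$. By Jensen's inequality, $\E G_*\ge V(L-2)^2/\{L(L+4+\E N)\}$. The ratio is at least $(L-2)^2/\{L(L+4)\}\ge1-8/L$.
\end{proof}

\begin{corollary}[Unequal shapes and three boundaries]
For an unequal-shape Weibull mixture with two boundaries, two experts are necessary and sufficient for a gain that is safe for fair scenarios. In neither Weibull model can a gain be safe for all MAR mechanisms. In the Weibull--lognormal model of Proposition~\ref{prop:models}(c), a classifier based on one expert is safe for all MAR mechanisms and has $C(\theta,\xi)<C_\CC$ for all sufficiently negative $\xi_1$.
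\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with Proposition~\ref{prop:models}. For the last claim, use Lemma~\ref{lem:steep} in \eqref{eq:all}.
\end{proof}

\section{Discussion}

The advantage of a partially classified sample does not require an expert who knows Bayes' rule, or a statistician who knows how accurate the experts are. It does require three boundary judgements in total. These may concern three boundaries, or one boundary seen by three independent experts.

This has a consequence for the design of labelling studies. The hard-drive analysis of \citet{wu2026} has one boundary, and its three expert regimes come from a single committee ranking. Its structure is thus $K=L=1$, where no gain can be safe. In our model, dividing the same sample among three independently trained experts, and recording who examined each case, removes the obstruction without any extra labels.

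The results are first-order statements for a correctly specified class model with stable simple boundaries. For $K\le2$ they give no protection against a bias shared by the experts, and Theorem~\ref{thm:main}(c) shows that no rule with a gain can do so. The rule used for Theorem~\ref{thm:are}(c) serves to identify the ceiling and is not proposed for practice. The exact value of $\safe$ for a small panel with $KL\ge3$ remains open.

\appendix

\section{Verification for Weibull models}\label{app:models}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
Analyticity, identifiability from $(Y,Z)$ and $\J_\CC>0$ are immediate. On compact parameter sets, an envelope of the form $C(1+|\log y|)^3(1+y^m)$ has the required moments. The root counts in (a) and (b) are given by \citet[Section~2]{wu2026}. Both parameter sets are connected, since they restrict the log prior odds to a half-line depending continuously on the other parameters.

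Put $t=\log y$ and $s=(-\xi_1)^{1/2}$. The function $\eta$ determines $\xi_0=\max\eta$. It then determines the analytic function $s\delta$ up to sign.

(a) Here $\eta=\xi_0-c(y^k-b^k)^2$ with $c>0$. Take $\psi=(\xi_0,c,k,b)$, which is determined by $\eta$. The map to $\psi$ is a submersion, because the prior odds move $b$ at fixed $k$, and $\xi_1$ moves only $c$. Up to nonzero factors, the derivatives of $\eta$ are
\[
1,\qquad (y^k-b^k)^2,\qquad (y^k-b^k)(y^k\log y-b^k\log b),\qquad y^k-b^k.
\]
They are linearly independent. The component of $g$ for the log prior odds equals one, so $g(b)\ne0$.

(b) With log scales $\alpha_i$ and a constant $c_0$ depending on the parameter,
\[
\delta=c_0+(k_1-k_2)t-e^{k_1(t-\alpha_1)}+e^{k_2(t-\alpha_2)}.
\]
Take $\psi=(\theta',\xi)$. The sign of $s\delta$ is fixed by its limit as $t\to\infty$. Its exponents give $k_1,k_2$, its coefficient of $t$ gives $s$, and the other parameters follow.

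Suppose that $a_0+a_1\delta^2+\delta\,a^\top g=0$. Evaluation at a root gives $a_0=0$, so $a^\top g=-a_1\delta$. The terms $te^{k_it}$ force the shape components of $a$ to vanish. The term $t$ then gives $a_1=0$, and hence $a=0$. Finally, one component of $g$ equals one, and the component for $\alpha_1$ is strictly increasing in $y$. Thus $g(b_1)$ and $g(b_2)$ are independent.

(c) Here $s\delta=c_0+c_1t+c_2t^2-c_3e^{kt}$ with $c_2,c_3>0$. Its third derivative has no zero, so it has at most three roots, counted with multiplicity. At the stated point,
\[
\delta=\tfrac12\log(2\pi)+t-e^t+\tfrac12(t+1)^2,
\]
which has signs $+,-,+,-$ at $t=-4,-2,0,3$. There are thus three simple roots throughout a neighbourhood. The derivatives of $\delta$ with respect to the prior odds and the lognormal parameters span the quadratics in $t$, so the $g(b_j)$ are independent. The map to $\psi=(\xi_0,c_0,\dots,c_3,k)$ is a submersion, and $\psi$ is identified. The derivatives of $\eta$ are nonzero multiples of $1,\delta,t\delta,t^2\delta,e^{kt}\delta,te^{kt}\delta$, which are independent.
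\end{proof}

\section{Proof of the combination theorem}\label{app:normal}

Part (a) uses the integration by parts of \citet{stein1981}, the shrinkage direction of \citet{berger1976}, and conditioning on the errors up to sign, as in \citet{efron1969}. Parts (b) and (c) use the method of \citet{blyth1951} and \citet{brown1971}.

\begin{proof}[Proof of Theorem~\ref{thm:normal}(a)]
Fix $x$ and put $c=KL-2$, $a=K(L-1)+4$ and $m=V^{-1/2}L^{-1}\sum_lx_l$. Then $z=V^{-1/2}\bar d\sim N(m,I)$. The denominator in \eqref{eq:Delta0} is
\[
D=t+|z|^2,\qquad t=a+N-|m|^2\ge4.
\]
Its mean is $B=KL+4+N$, which is unchanged by changing the signs of the $x_l$. Let $I_1=\E D^{-1}$ and $I_2=\E(|z|^2D^{-2})$. Gaussian integration by parts gives
\[
-\E(U^\top\Delta_0)=cv_{\min}\E\{(z-m)^\top z/D\}=cv_{\min}(KI_1-2I_2).
\]
Also $|\Delta_0|^2\le c^2v_{\min}|z|^2/D^2$. Therefore
\begin{equation}\label{eq:two}
cv_{\min}\{2KI_1-(4+c)I_2\}\le G_{\Delta_0}(x)\le2cv_{\min}KI_1.
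\end{equation}

We claim that
\begin{equation}\label{eq:I1}
B^{-1}\le I_1\le(B-4)^{-1}.
\end{equation}
The first bound is Jensen's inequality. For the second, put $u=s/(1+2s)$ for $s\ge0$. The Laplace transform of the noncentral chi-squared law gives
\[
I_1=\int_0^\infty e^{-ts}(1+2s)^{-K/2}e^{-|m|^2u}\dd s.
\]
We have $\dd s=(1+2s)^2\dd u$ and $2u\le\log(1+2s)\le s+u$. Hence $(1+2s)^{-K/2}\le e^{-Ku}$. Since $s\ge u$ and $t\ge2$,
\[
(1+2s)^2e^{-ts}\le e^{2u-(t-2)s}\le e^{-(t-4)u}.
\]
Thus $I_1\le\int_0^{1/2}e^{-(B-4)u}\dd u$, which proves \eqref{eq:I1}.

It follows that
\[
I_2=I_1-t\E D^{-2}\le I_1(1-tI_1)\le I_1(1-t/B)\le\frac{K+|m|^2}{B(B-4)}.
\]
The average of $|m|^2$ over the signs is $N/L$, and $K+N/L=(B-4)/L$. So the average of $I_2$ is at most $1/(LB)$. By \eqref{eq:two}, the average gain is at least
\[
\frac{cv_{\min}(2KL-4-c)}{LB}=G_*(x).
\]
Finally, \eqref{eq:two} and \eqref{eq:I1} give
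\[
\frac{G_{\Delta_0}(x)}{G_*(x)}\le2\cdot\frac{KL}{KL-2}\cdot\frac B{B-4}\le2\cdot3\cdot\frac73=14.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}(b) and (c)]
Let $\nu$ be a finite measure on $\R^{KL}$, and draw $e$ from its normalisation. Then \eqref{eq:normal} is a location model with maximal invariant $d$. In such a model, the best equivariant estimator under squared error is minimax among all randomised estimators \citep{kiefer1957}. That estimator is $X_0-\E(U\mid d)$, and its risk is $\tr V-\E|\E(U\mid d)|^2$.

Let $m_0$ be the normal density of $(\zeta_l-U)_{l\le L}$, and put $m=m_0*\nu$. Integration by parts gives $\E(U\mid d)=V\sum_l\nabla_lm/m$. Hence any estimator, with risk $R(\mu,e)$ at fixed $e$, satisfies
\begin{equation}\label{eq:fisher}
\inf_\mu\int\{\tr V-R(\mu,e)\}\,\nu(\mathrm de)\le\int\frac{|V\sum_l\nabla_lm|^2}{m}.
\end{equation}
We also use the fact that convolution with a probability law does not increase the Fisher information in any direction. This follows from the Cauchy--Schwarz inequality.

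(b) For an integer $J$, define on $\mathcal E$
\[
\phi_j(e)=\exp\{-|e|^2/(2\cdot4^j)\},\qquad t_j=\Bigl(1-\frac{j-1}J\Bigr)^2,\qquad
\rho_J=\sum_{j=1}^J(t_j-t_{j+1})\phi_j.
\]
Then $\rho_J\le1$, and $\rho_J\to1$ pointwise as $J\to\infty$. Since $\rho_J\ge t_j\phi_j$ and $t_j-t_{j+1}\le2t_j^{1/2}/J$,
\[
\frac{|\nabla\rho_J|}{\rho_J^{1/2}}\le\frac2J\sum_{j=1}^Jh_j,\qquad h_j=4^{-j}|e|\phi_j^{1/2}.
\]
For $i\le j$, the condition $\dim\mathcal E\le2$ gives
\[
\int_{\mathcal E}h_ih_j\le4^{-i-j}\int_{\mathcal E}|e|^2\phi_i^{1/2}\le C\,4^{i-j}.
\]
Thus $\int_{\mathcal E}|\nabla\rho_J|^2/\rho_J\le C/J$.

Let $\nu$ consist of a unit mass at zero and the density $A\rho_J$ on $\mathcal E$, where $A>0$. The second part is a finite mixture of spherical normal laws. By hypothesis, the left side of \eqref{eq:fisher} is therefore at least $\tr V-\sup_\mu R(\mu,0)$. The derivatives on the right are in directions belonging to $\mathcal E$, so the right side is at most
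\[
C\int\frac{|\nabla m_0|^2}{m_0+A\,m_0*\rho_J}+\frac{CA}J.
\]
As $J\to\infty$, the function $m_0*\rho_J$ tends to $\int_{\mathcal E}m_0(\cdot-e)\dd e>0$. Let $J\to\infty$ and then $A\to\infty$. The bound tends to zero by dominated convergence, which proves (b).

(c) Let $u$ be a smooth radial function of compact support on $\R^{KL}$, and let $\nu$ have density $u(e/\sigma)^2$. This measure is a mixture of laws of $(s_1e_1,\dots,s_Le_L)$ with fixed $e_l$ and independent uniform signs, so the hypothesis applies. By \eqref{eq:fisher},
\[
\frac{vc'}L\int\E(a'+N)^{-1}\dd\nu
\le4v^2\sigma^{KL-2}\int\Bigl|\sum_l\nabla_lu\Bigr|^2
=4v^2\sigma^{KL-2}\int|\nabla u|^2,
\]
since the cross terms are odd. Here $N=|e+\zeta|^2/(vL)$. Divide by $\sigma^{KL-2}$ and let $\sigma\to\infty$. Fatou's lemma gives $c'\int u^2/|e|^2\le4\int|\nabla u|^2$. By the sharp Hardy inequality, the infimum of $\int|\nabla u|^2\big/\int u^2|e|^{-2}$ over these functions is $(KL-2)^2/4$ \citep{davies1999}.
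\end{proof}

\section{Passage to the limit experiment}\label{app:limit}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $S_\CC$ and $S_Y$ be the scores of $(Y,Z)$ and of $Y$. The score of one term of $\ell_\ig$ is $S_Y+(1-M)(S_\CC-S_Y)$. Under any MAR mechanism it has mean zero. Averaged over the groups, its variance and its expected negative derivative both equal
\[
\J_\ig=\E\{(1-\bar q)S_\CC S_\CC^\top\}+\E(\bar qS_YS_Y^\top);
\]
see \citet[Lemma~1]{wu2026}. The set $\{\bar q<1\}$ has positive measure. If $\J_\ig a=0$, then $a^\top S_\CC$ vanishes on that set for both classes. It vanishes everywhere by analyticity, so $a=0$.

Similarly, the decrease in expected log likelihood from $\theta$ to another value is a Kullback--Leibler divergence. It is zero only if the functions $\pi_if_i$ agree on $\{\bar q<1\}$, and hence everywhere. So $\theta$ is the unique maximiser. The permitted pairs $(\theta,\bar q)$ form a compact metrisable set under the weak$^*$ topology, and $V$ is continuous on it. This gives the set $\mathcal V$.

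Expectations are affine in the mechanisms. By the envelope condition, the expectations of $\ell_\ig/n$ and of its first two derivatives converge uniformly on $\Theta$ to their values under $(\theta,q_1,\dots,q_L)$. The Marcinkiewicz--Zygmund inequality bounds all moments of the centred sums and their derivatives, scaled by $n^{-1/2}$. The Sobolev embedding on finitely many balls covering $\Theta$ gives the same bounds for their suprema.

Hence, for every $k$, outside an event of probability $O(n^{-k})$, both $\widehat\theta$ and $\theta_n$ lie in a fixed small ball on which the Hessian of $\ell_\ig/n$ is uniformly negative definite. There, $|\widehat\theta-\theta_n|\le C|\nabla\ell_\ig(\theta_n)|/n$. As $\Theta$ is bounded, the moment bounds follow. Taylor's theorem and the Lindeberg theorem give the normal limit, and the uniform law of large numbers gives $\widehat V\to V$. The formula for $\Rn$ follows from \eqref{eq:quad} and the moment bounds.

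For (b), Assumption~\ref{ass:expert} shows that the limiting expected Bernoulli log likelihood of group $l$ has a unique nondegenerate maximum at $\psi_l$, which is interior to $\Psi$. The necessary envelopes follow from Assumption~\ref{ass:class}, using local sections of the submersion. Let $\psi^*_{ln}\to\psi_l$ maximise the $n$th expected log likelihood. It equals $\psi_{ln}$ when $q_{ln}=q(\cdot\,;\psi_{ln})$. Define $e^*_{ln}$ by \eqref{eq:e} with $\psi^*_{ln}$, and put
\[
\zeta_{ln}=\sqrt n\,W(\theta_n)^{1/2}\{\beta(\widehat\psi_l)-\beta(\psi^*_{ln})\}.
\]
The preceding argument gives joint asymptotic normality.

The limiting Bernoulli score is $(M-q_l)\partial_\psi\eta$. It is uncorrelated with $S_Y$ because $\E(M-q_l\mid Y)=0$. It is uncorrelated with $(1-M)(S_\CC-S_Y)$ because $\E(S_\CC-S_Y\mid Y,M)=0$. Different groups are independent. Finally,
\begin{equation}\label{eq:zeta}
\operatorname{cov}(\zeta_l)=L\,W^{1/2}\dot\beta\,\mathcal I^{-1}\dot\beta^\top W^{1/2},\qquad
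\mathcal I=\E\{q_l(1-q_l)\,\partial_\psi\eta\,\partial_\psi\eta^\top\}.
\end{equation}
This is nonsingular, since $\beta\{\psi(\theta',\xi)\}=b(\theta')$ forces $\dot\beta$ to have rank $K$.
\end{proof}

For the lower bounds, fix an interior point $(\theta,\xi)$ and put $Q=\J_\ig^{-1}\dot b^\top W^{1/2}V^{-1}$. Then $W^{1/2}\dot bQ=I$ and $Q^\top\J_\ig Q=V^{-1}$. For $\mu,e_1,\dots,e_L\in\R^K$, let $\Rn(\mu,e)$ be the value of $\Rn$ under
\begin{equation}\label{eq:local}
\theta_n=\theta+\frac{Q\mu}{\sqrt n},\qquad
\psi_{ln}=\psi\Bigl(\theta+\frac{Q(\mu+e_l)}{\sqrt n},\,\xi\Bigr).
\end{equation}

\begin{lemma}[Representation of arbitrary classifiers]\label{lem:rep}
Suppose that a sequence of classifiers has $C(\theta,\xi)<\infty$. Then there is a randomised estimator in \eqref{eq:normal}, with $x_l=e_l+\zeta_l$ for some independent centred nondegenerate normal $\zeta_l$, whose risk $R(\mu,e)$ has the following properties.
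\begin{enumerate}[label=(\roman*)]
\item $\sup_\mu R(\mu,0)\le C(\theta,\xi)$.
\item If the sequence is safe for fair scenarios, then $\E R(\mu,e)\le\tr V$ for all $\mu$ and all independent symmetric $e_l$.
\item If it is safe for all scenarios, then $R(\mu,e)\le\tr V$ for all $\mu$ and $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The likelihood is the product of $\exp\ell_\ig$ and the $L$ Bernoulli likelihoods, whose scores are uncorrelated. So \eqref{eq:local} is locally asymptotically normal, with block-diagonal information for $(\mu,\mu+e_1,\dots,\mu+e_L)$. The first block is $V^{-1}$. The others are nonsingular by Assumption~\ref{ass:expert} and $W^{1/2}\dot bQ=I$. The limit experiment is therefore \eqref{eq:normal}.

We now turn the classifier into an estimate of the boundaries. Consider the interval of radius $n^{-1/4}$ about $b_j(\theta)$. Let $\widetilde b_j$ be its left endpoint plus the measure of its subset assigned to the class that Bayes' rule selects to the left of $b_j$. Under \eqref{eq:local}, let $m_-$ and $m_+$ be the measures of the points in the interval, to the left and right of $b_j(\theta_n)$, at which the classifier disagrees with Bayes' rule. Then $\widetilde b_j-b_j(\theta_n)=m_+-m_-$.

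On the interval, $|\pi_1f_1-\pi_2f_2|=\{2w_j+o(1)\}|y-b_j(\theta_n)|$. Its contribution to the excess error is thus at least
\[
\{w_j+o(1)\}(m_+^2+m_-^2)\ge\{w_j+o(1)\}\{\widetilde b_j-b_j(\theta_n)\}^2.
\]
For $T_n=\sqrt n\,W^{1/2}\{\widetilde b-b(\theta)\}$, this gives
\[
\Rn(\mu,e)\ge\{1+o(1)\}\E|T_n-\mu+o(1)|^2.
\]
In particular, $T_n$ is tight at $\mu=0$, $e=0$. Along a subsequence it converges jointly with the normalised scores. By Le Cam's third lemma it then converges under every $(\mu,e)$. The limit laws of such a sequence are those of one randomised statistic in the normal experiment \citep[Theorem~7.10]{vdv1998}. By the portmanteau theorem, its risk satisfies $R(\mu,e)\le\liminf\Rn(\mu,e)$ along the subsequence. This proves (i) and (iii).

For (ii), draw $e$ at random and use \eqref{eq:local}, replacing $e_l$ by zero when $|e_l|>n^{1/4}$. This scenario is fair and has $\E C_\ig\to\tr V$. Apply Fatou's lemma.
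\end{proof}

\section{Proof of the existence theorem}\label{app:main}

Call a correction \emph{regular} if it is bounded on $\R^{KL}\times\mathcal V$, tends to zero uniformly as $|d|\to\infty$, and, for each $V$, is continuous at $(d,V)$ for almost all $d$.

\begin{lemma}[Transfer of safety]\label{lem:transfer}
Let $\Delta$ be regular. Suppose that the average of $G_\Delta(s_1x_1,\dots,s_Lx_L)$ over the signs is nonnegative for all $x$ and all $V\in\mathcal V$. Then \eqref{eq:rule} is safe for fair scenarios. In the convergent scenarios of Theorem~\ref{thm:main}(a), $\Rn\to\tr V-\E G_\Delta(e+\zeta)$.
\end{lemma}

\begin{proof}
Along a further subsequence of any subsequence, $\theta_n$ converges, and each $(e_{ln},\psi_{ln})$ converges in law on the compact space $(\R^K\cup\{\infty\})\times\Psi_0$. By Skorokhod's theorem we may assume almost sure convergence to independent limits $(e_l,\psi_l)$.

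Condition on the panel and apply Lemma~\ref{lem:limit}. If some $e_l=\infty$, the correction tends to zero and the conditional value of $\Rn-C_\ig$ tends to zero. Otherwise the limit of $d$ has a density, and that value tends to $-\E_\zeta G_\Delta(e+\zeta)$. The conditional values are uniformly bounded, by Lemma~\ref{lem:limit}(a) and compactness, so we may take expectations.

Given $\psi_1,\dots,\psi_L$ and the event that every $e_l$ is finite, fairness makes the vectors $e_l+\zeta_l$ independent and symmetric. The expected gain is therefore nonnegative. The last assertion is the case of finite $e_l$ and constant $\psi_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The correction $\Delta_0$ is regular. Apply Lemma~\ref{lem:transfer} and Theorem~\ref{thm:normal}(a).

(b) We may assume $C(\theta,\xi)<\infty$. Lemma~\ref{lem:rep} and Theorem~\ref{thm:normal}(b), with $\mathcal E=\R^{KL}$, give $C(\theta,\xi)\ge\tr V=C_\ig$. Only independent, identically distributed normal errors are used.

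Put $\J_{\mathrm{lost}}=\J_\CC-\J_\ig\ge0$. If $C_\ig=C_\CC$, then $(\J_\ig^{-1}-\J_\CC^{-1})\dot b^\top=0$, so $\J_{\mathrm{lost}}\J_\CC^{-1}\dot b^\top=0$. Since $q>0$, a null vector $a$ of $\J_{\mathrm{lost}}$ has $a^\top g\equiv0$, and hence $\dot ba=0$. Thus $\dot b\J_\CC^{-1}\dot b^\top=0$, a contradiction.

(c) If $K\le2$, use Lemma~\ref{lem:rep}(iii) and Theorem~\ref{thm:normal}(b) with $\mathcal E=\{(v,\dots,v):v\in\R^K\}$.

Let $K\ge3$, and let $\Delta_1$ be \eqref{eq:Delta0} for a single expert. Its gain is an even function, so \eqref{eq:gain} bounds that gain from below at every $x$. Use the correction $(1-n^{1/4}S_n)_+\Delta_1(\bar d;\widehat V)$, where
\[
S_n=\max_l\min_{\psi\in\Psi_0}\sup_y\Bigl|\frac1n\sum_{j\text{ in group }l}\{M_j-q(Y_j;\psi)\}\mathbf 1(Y_j\le y)\Bigr|.
\]
It suffices to prove safety along all nonrandom scenarios, since this gives a uniform bound that can be averaged over the panel.

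Let $s_n$ be defined like $S_n$, with each sum replaced by its expectation. The summands form a bounded class with polynomial bracketing numbers, uniformly in $n$. Hence $S_n-s_n=O_p(n^{-1/2})$ \citep[Corollary~19.35]{vdv1998}. Pass to a subsequence along which $\theta_n$ and the $q_{ln}$ converge and $(1-n^{1/4}s_n)_+\to\chi\in[0,1]$. The random factor then tends to $\chi$ in probability. If $\chi=0$, Lemma~\ref{lem:limit}(a) gives $\Rn\to\tr V$.

If $\chi>0$, then $s_n\to0$. By compactness, each limit $q_l$ equals $q(\cdot\,;\psi_l)$ almost everywhere for some $\psi_l\in\Psi_0$, so Lemma~\ref{lem:limit}(b) applies. We may assume that $L^{-1}\sum_le^*_{ln}$ tends to some $\bar e\in\R^K\cup\{\infty\}$. If $\bar e=\infty$, the correction vanishes in the limit. Otherwise, convexity of the loss gives
\[
\lim\Rn\le\tr V-\chi\E G_{\Delta_1}(\bar e+\bar\zeta)\le\tr V.
\]
This proves safety. For the ideal panel, $\chi=1$ and $\bar e=0$, which gives \eqref{eq:all}.
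\end{proof}

\section{Proof of the efficiency theorem}\label{app:are}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
We have $q\to0$ almost everywhere, so $V\to V_\CC$. Put $s=(-\xi_1)^{1/2}$. For any direction $a$, the function $f=a^\top\partial_\psi\eta$ lies in the span of $1$, $\delta^2$ and the components of $\delta g$. This is a finite-dimensional space of analytic functions that does not depend on $s$.

Choose a basis of it with distinct orders of vanishing at $b_j$. After the substitution $y=b_j+z/s$ and normalisation, the basis converges in $C^1[-1,1]$ to distinct monomials. Hence, for large $s$,
\[
f'(b_j)^2\le Cs^3\int_{|y-b_j|\le1/s}f^2\dd y.
\]
On this interval $q(1-q)p_Y$ is bounded away from zero. Since $\beta_j$ is a nondegenerate critical point of $\eta$, its derivative in direction $a$ is $f'(b_j)/\{2s^2\delta_y(b_j)^2\}$. Thus $a^\top\mathcal Ia\ge C^{-1}s|\dot\beta a|^2$ for all $a$. Now apply \eqref{eq:zeta}.
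\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:are}]
Part (a) follows from Theorem~\ref{thm:main}(b), because the reference classifier is safe. By Lemma~\ref{lem:steep}, the bound in \eqref{eq:strict} tends to $C_\CC-\E G_*(e)<C_\CC$, with $G_*$ computed from $V_\CC$. This proves part (b), except for the finiteness of $A_L^+$.

\emph{Upper bound on efficiency.}
We use a two-point argument of the kind in \citet{brownlow1996}. Let $T$ be the estimator that Lemma~\ref{lem:rep} associates with a safe sequence. Fix $\kappa\in(0,1)$. Choose $x\in\R^K$ along a leading eigenvector of $V$, with
\[
|x|=1+\{(1+\kappa)2^{L-1}\tr V\}^{1/2}.
\]
Apply property (ii) with $\mu=0$ and independent errors $e_l=\pm x$. One of the two constant sign vectors has risk at most $2^{L-1}\tr V$. After replacing $x$ by $-x$ if necessary, it is $e=(x,\dots,x)$. Under this parameter, Markov's inequality gives
\[
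\Pr(|T-x|>1)\ge\frac\kappa{1+\kappa}.
\]
The parameter $\mu=x$, $e=0$ gives the same law for $X_1,\dots,X_L$ and shifts $X_0$ by $x$. By property (i) and the Neyman--Pearson lemma,
\[
C(\theta,\xi)\ge R(x,0)\ge\Phi\Bigl\{\Phi^{-1}\Bigl(\frac\kappa{1+\kappa}\Bigr)-\frac{|x|}{v_{\max}^{1/2}}\Bigr\},
\]
where $\Phi$ is the standard normal distribution function. Since $V\to V_\CC$, this gives $A_L^+<\infty$ and $\log A_L^+\le\{1+\kappa+o(1)\}r2^{L-2}$.

\emph{A rule attaining the bound.}
Fix $\kappa\in(0,1)$ and put $R^2=(1-\kappa)2^{L-1}\tr V$. Choose $\epsilon\in(0,1)$ small and $\rho$ large, independently of $L$, so that
\begin{equation}\label{eq:small}
(20\epsilon)^2+\E\{|U|^2\mathbf 1(|U|>\rho-20\epsilon)\}\le\frac{\kappa\tr V}{28}
\qquad(V\in\mathcal V).
\end{equation}
Below, $L$ is large and the constants $C$ depend only on $\mathcal V,\kappa,\epsilon,\rho$.

Call a configuration of $L$ points \emph{unanimous} if its diameter is at most $\epsilon$; its centre is then its mean. Call it \emph{split} if it consists of two groups, each with at least $L/3$ points and diameter at most $\epsilon$, whose means are at a distance in $[10\epsilon,5R]$. The groups are then unique, and the centre is the midpoint of their means. These properties are translation invariant, so $d$ has them exactly when $x$ does. If $u$ is the centre of $x$, the centre of $d$ is $u-U$. Define
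\[
\Delta(d;V)=
\begin{cases}
(u-U)\mathbf 1(|u-U|\le R),&d\text{ unanimous},\\
(u-U)\mathbf 1(|u-U|\le\rho),&d\text{ split},\\
\Delta_0(d;V),&\text{otherwise}.
\end{cases}
\]
This correction is regular. We check the hypothesis of Lemma~\ref{lem:transfer}.

Fix the $x_l$ up to sign and draw the signs uniformly. Then $N$ and $G_*$ are fixed, and
\begin{equation}\label{eq:Gstar}
G_*\ge\frac{L}{C(L+N)}.
\end{equation}
Call a unanimous or split configuration \emph{accurate} if $|u|\le20\epsilon$, and \emph{inaccurate} otherwise.

For an accurate configuration, \eqref{eq:small} gives $G_\Delta\ge(1-\kappa/28)\tr V$. Since $G_{\Delta_0}\le\min(\tr V,14G_*)$, it follows that $G_{\Delta_0}-G_\Delta\le G_*/2$. For an inaccurate configuration,
\[
-G_\Delta\le H:=|u|^2\Pr(|U|\ge|u|-t),
\]
where $t=R$ in the unanimous case and $t=\rho$ in the split case. By \eqref{eq:gain}, the average gain is at least
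\begin{equation}\label{eq:budget}
\tfrac12G_*-\E\{(14G_*+H)\mathbf 1(\text{inaccurate})\}.
\end{equation}
If no sign vector gives an inaccurate configuration, this is positive. Two cases remain.

\emph{Case 1: some configuration is unanimous and inaccurate.}
Relabel the signs so that this configuration is $x$, with centre $u$. The two constant sign vectors are unanimous. Every other sign vector gives two groups of diameter at most $\epsilon$, with means within $\epsilon$ of $u$ and $-u$. Such a configuration is not unanimous, and it is accurate if it is split. So the probability of an inaccurate configuration is $2^{1-L}$.

If $|u|\ge2R$, then $H\le C/|u|^2$ and $N\le C|u|^2$. Thus $H\le CG_*$ by \eqref{eq:Gstar}, and \eqref{eq:budget} is positive for large $L$.

If $|u|<2R$, every sign vector in which both signs occur at least $L/3$ times gives a split configuration. The remaining sign vectors have probability at most $2e^{-L/18}$. We have $|\Delta_0|^2\le CL$, and $|\Delta|\le R$ for unanimous configurations. Hence the average risk is at most
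\[
2^{1-L}\{R+(\tr V)^{1/2}\}^2+\frac{\kappa\tr V}{28}+CLe^{-L/18}
=\Bigl(1-\frac{27\kappa}{28}\Bigr)\tr V+o(1).
\]
This is less than $\tr V$ for large $L$.

\emph{Case 2: some configuration is split and inaccurate.}
Relabel the signs so that it is $x$, with groups $A,B$ and means $u_A,u_B$, where $|u_A|\ge|u_B|$. Then $|u_A-u_B|\ge10\epsilon$ and $|u_A+u_B|>40\epsilon$. For any signs, a point of $A$ and a point of $B$ are at least $8\epsilon$ apart. So no configuration is unanimous, and every split configuration has the groups $A,B$. Since $|u_A|>20\epsilon$, its signs are constant on $A$. Every split configuration, with centre $u$, has $H\le C/(1+|u|^2)$.

If $|u_B|>2\epsilon$, the signs must also be constant on $B$. The probability of a split is then at most $4\cdot2^{-L}$. In any split configuration, $N\le C(|u|^2+R^2)\le C2^L(1+|u|^2)$. By \eqref{eq:Gstar}, $H\le C2^LG_*/L$. The expectation in \eqref{eq:budget} is thus at most $CG_*/L$.

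If $|u_B|\le2\epsilon$, the probability of a split is at most $2^{1-L/3}$. In any split configuration, the mean of group $B$ is within $3\epsilon$ of zero, so $N\le C(1+|u|^2)$. Hence $H\le CG_*$, and the expectation in \eqref{eq:budget} is at most $C2^{-L/3}G_*$.

In all cases the average gain is nonnegative once $L$ exceeds a bound that does not depend on $x$ or on $V\in\mathcal V$. By Lemma~\ref{lem:transfer}, the classifier is safe for fair scenarios.

\emph{Efficiency of this rule.}
For the ideal panel, $x_l=\zeta_l$. These vectors tend to zero as $\xi_1\to-\infty$, by Lemma~\ref{lem:steep}. The configuration is then unanimous with probability tending to one, and Lemma~\ref{lem:transfer} gives
\[
C(\theta,\xi)\to\E\{|U|^2\mathbf 1(|U|>R)\},
\]
with $U$ and $R$ computed from $V_\CC$. As $L\to\infty$, the right side is $\exp[-\{1+o(1)\}R^2/(2v_{\max})]$. Therefore $\log A_L^-\ge\{1-\kappa+o(1)\}r2^{L-2}$. Letting $\kappa\downarrow0$ in the two bounds proves (c).
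\end{proof}

\end{document}
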